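\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rms}[1]{\lVert#1\rVert_{\mathrm{rms}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Simple Convergence Proof for Asynchronous Decentralized Learning over Unreliable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jeong, Zecchin, and Kountouris gave a non-asymptotic guarantee for decentralized stochastic gradient descent (DSGD) with random links, channel noise, stragglers, and stale gradients. We give a short, self-contained proof that uses only the mean and the second moment of a local update. It yields smaller constants, needs no variance assumption, and allows the failures within a round to be arbitrarily correlated. The original statement contains misprints and omits a straggler term that matters when the smoothness constant is very small. We prove the corrected statement for all parameter values and show by examples that the corrections are necessary.
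\end{abstract}

\section{Introduction}
In decentralized learning, devices fit a common model by interleaving gradient steps with averaging among neighbors \cite{nedic,lian}. Over a wireless network the averaging is noisy \cite{xing}, links come and go, and slow devices deliver their gradients late. Jeong, Zecchin, and Kountouris \cite[Theorem~1]{jzk} treat these impairments together and obtain a stationarity bound of order $T^{-1/4}$ after $T$ rounds. Their proof splits the stochastic update into a mean and a fluctuation, bounds the fluctuation by independence across devices, and cancels the squared mean against a negative term, which requires a small learning rate. It then solves a consensus recursion whose derivation is left to an analogy with \cite{choco,xing}. Related analyses address changing topologies \cite{unified}, lossy exchanges \cite{dimix}, sporadic participation \cite{spod}, and the finer influence of the graph \cite{takezawa}. They work under different hypotheses, and we are not aware of another proof of the bound in \cite{jzk}.

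In this paper, we show that the splitting, the independence, and the cancellation can all be dropped. A single second-moment estimate controls both the disagreement among devices and the error in the descent inequality, and the consensus bound takes a few lines once we look at the round of largest disagreement. The bound of \cite{jzk}, with its misprints corrected, follows without its variance term whenever $16L^2T\ge p^8$. Here $L$ is the smoothness constant and $p\le1$ the consensus rate, so every $T$ is covered if $L\ge1/4$. For very small $L^2T$ that bound is false, and a short supplement proves it in the remaining range with the missing term restored. The tools are standard. Telescoping a descent inequality comes from \cite{ghadimi} and is applied to the network average in \cite{lian,jzk}. Controlling disagreement by the size of the gradients appears in \cite{nedic,choco}, and another asynchronous scheme is analyzed under a second-moment bound in \cite{nadiradze}. Our contribution is the shorter route to this guarantee, together with its correct range of validity.

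\section{System Model}
We use the model of \cite{jzk} and make its probabilistic conventions explicit. Device $i\in\{1,\dots,m\}$ holds a differentiable loss $f_i:\R^d\to\R$ and an estimate $\theta_i^{(t)}$. The objective $f=\frac1m\sum_if_i$ has an $L$-Lipschitz gradient and minimum value $f^*$. A bar denotes an average over devices. We write $\E_t$ for the expectation given the history at the start of round $t$, which determines the current estimates and the delays.

\subsection{Computation model}
\begin{assumption}\label{ass:grad}
For every $i$ and $\theta$, the oracle $g_i$ obeys $\E[g_i(\theta)]=\nabla f_i(\theta)$ and $\E\norm{g_i(\theta)}^2\le G^2$.
\end{assumption}
The square on the norm is missing in \cite[Assumption~1]{jzk}, although the analysis there relies on it. That assumption also bounds the oracle variance by $\sigma^2$, which we use only in Proposition~\ref{prop:small}.

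Given the history, device $i$ straggles in round $t$ with probability $\rho_i<1$. We set $\beta_i^{(t)}=0$ if it does and $\beta_i^{(t)}=1$ otherwise. An active device applies a gradient evaluated at a possibly old estimate $\tilde\theta_i^{(t)}=\theta_i^{(t-\tau_i)}$. The oracle's randomness is revealed when the gradient is applied, and is independent of the history and of $\beta_i^{(t)}$.

\subsection{Communication model}
The links available in round $t$ determine a random, symmetric, doubly stochastic matrix $W^{(t)}$. The channel adds a noise vector $n_i^{(t)}$ at device $i$. Given the history and the round's local updates and mixing matrix, these vectors are centered and independent. We put
\[
\sigma_{w,i}^2=\max_{0\le t\le T}\E\norm{n_i^{(t)}}^2,\qquad s^2=\frac1m\sum_{i=1}^m\sigma_{w,i}^2 .
\]

\section{Asynchronous Decentralized SGD}
Let $\rho=\min_j(1-\rho_j)$, which is called $\rho_{min}$ in \cite{jzk}. The step sizes prescribed there are
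\begin{equation}\label{eq:steps}
\eta_i=\frac{\eta}{1-\rho_i},\qquad \eta=\frac{\rho}{\sqrt{4LT}},\qquad \zeta=T^{-3/8}.
\end{equation}
The local update of device $i$ is $u_i^{(t)}=\beta_i^{(t)}\eta_i\,g_i(\tilde\theta_i^{(t)})$. Let $X^{(t)},U^{(t)},N^{(t)}\in\R^{m\times d}$ have rows $\theta_i^{(t)},u_i^{(t)},n_i^{(t)}$. Starting from $X^{(0)}=0$, rounds $t=0,\dots,T$ compute
\begin{equation}\label{eq:alg}
\begin{aligned}
X^{(t+1)}&=A^{(t)}\big(X^{(t)}-U^{(t)}\big)+\zeta N^{(t)},\\
A^{(t)}&=(1-\zeta)I+\zeta W^{(t)}.
\end{aligned}
\end{equation}
Since $\E_t\beta_i^{(t)}=1-\rho_i\ge\rho$, Assumption~\ref{ass:grad} gives
\begin{equation}\label{eq:moments}
\E_tu_i^{(t)}=\eta\nabla f_i(\tilde\theta_i^{(t)}),\qquad
\E\norm{u_i^{(t)}}^2\le b^2:=\frac{\eta^2G^2}{\rho}.
\end{equation}
In particular, all iterates are square integrable. The proof of Theorem~\ref{thm:main} uses nothing else about the oracles or the stragglers.

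\section{Convergence Analysis}
We recall the conditions on links and delays, and then state the guarantee.

\subsection{Effect of Communication Failures}
Let $P=I-\mathbf{1}\mathbf{1}^{\top}/m$, so that $PX^{(t)}$ has rows $\theta_i^{(t)}-\bar\theta^{(t)}$.
\begin{definition}[Expected Consensus Rate \cite{unified}]\label{def:rate}
The mixing matrices have rate $p\in(0,1]$ if, for all $t$ and $X\in\R^{m\times d}$,
\[
\E_t\norm{W^{(t)}PX}_F^2\le(1-p)\norm{PX}_F^2 .
\]
\end{definition}
We measure random matrices in the Hilbert norm $\rms{Y}=(\frac1m\E\norm{Y}_F^2)^{1/2}$ and call $c_t=\rms{PX^{(t)}}$ the disagreement.
\begin{lemma}\label{lem:cons}
Under Assumption~\ref{ass:grad} and with rate $p$,
\[
\max_{0\le t\le T}c_t^2\le\frac{4b^2}{p^2\zeta^2}+\frac{2\zeta s^2}{p}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cons}.
\end{proof}

\subsection{Effect of Computation Failures}
By \eqref{eq:moments}, the mean update of the network points along $v_t=\frac1m\sum_i\nabla f_i(\tilde\theta_i^{(t)})$, whereas the true gradient is $\nabla_t=\nabla f(\bar\theta^{(t)})$. The two are related by the staleness hypothesis \cite[Assumption~2]{jzk}.
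\begin{assumption}\label{ass:stale}
There is $\gamma\in[0,1)$ such that, for all $t$,
\[
\E\norm{\nabla_t-v_t}^2\le\gamma\,\E\norm{\nabla_t}^2+L^2c_t^2 .
\]
\end{assumption}
We set $\gamma'=1-\gamma$. The value $\gamma=1$ is left out because the guarantee is then vacuous.

\subsection{Convergence Guarantee}
Write $S_T=\frac1T\sum_{t=1}^T\E\norm{\nabla_t}^2$ and $\Delta=f(\bar\theta^{(0)})-f^*$. The bound of \cite[Theorem~1]{jzk} is $\gamma'S_T\le B$, where
\begin{align}
B={}&\frac{8\sqrt L\,\Delta}{\rho\sqrt T}+\frac{3LG^2}{p^2T^{1/4}}+\sqrt{\frac{L}{4T}}\frac{\sigma^2}{m\rho}\nonumber\\
&+\frac{2L^2s^2}{pT^{3/8}}+\frac{4L^{3/2}s^2}{m\rho T^{1/4}}.\label{eq:B}
\end{align}
Here we have written out the expectation and corrected two misprints. The printed statement has $\bar\theta^{(T)}$ in place of $\bar\theta^{(0)}$, and an extra factor $\gamma$ in the fourth term. Neither is produced by the proof in \cite{jzk}, and each makes the statement false (Section~\ref{sec:ex}).

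\begin{theorem}\label{thm:main}
Let the mixing matrices have rate $p$, and let Assumptions~\ref{ass:grad} and~\ref{ass:stale} hold. For all $L>0$ and $T\ge1$, the iteration \eqref{eq:alg} with step sizes \eqref{eq:steps} satisfies
\begin{align}
\gamma'S_T\le{}&\frac{4\sqrt L\,\Delta}{\rho\sqrt T}+\frac{\rho LG^2}{p^2T^{1/4}}+\frac{2L^2s^2}{pT^{3/8}}\nonumber\\
&+\Big(1+\frac1T\Big)\bigg(\sqrt{\frac{L}{4T}}\,G^2+\frac{2L^{3/2}s^2}{m\rho T^{1/4}}\bigg).\label{eq:main}
\end{align}
In particular, if $16L^2T\ge p^8$, then $\gamma'S_T\le B$, even with the $\sigma^2$ term deleted from $B$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The inequality $\gamma'S_T\le B$ cannot hold without some condition on $L^2T$. The estimate of the term $T_2$ in \cite[Appendix~C]{jzk} bounds a randomly weighted sum of local gradients by a multiple of their plain sum. This fails when the gradients cancel, because straggling has a variance of its own. Once that variance is included, the hypotheses of \cite{jzk} give a bound for all parameters.

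\begin{proposition}\label{prop:small}
Suppose also that $\E\norm{g_i(\theta)-\nabla f_i(\theta)}^2\le\sigma^2$ for all $i$ and $\theta$, and that the devices' updates are independent given the history. Then, for all $L>0$ and $T\ge1$,
\[
\gamma'S_T\le B+\sqrt{\frac{L}{4T}}\,\frac{(1-\rho)G^2}{m}\,\mathbf{1}\{16L^2T<p^8\}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

The added term vanishes when there are no stragglers. For long horizons, Theorem~\ref{thm:main} even gives the inequality of \cite{jzk} with both misprints left in. Indeed, suppose that $T\ge\max\{2,(2m\rho\sqrt L/p)^8\}$ and $(L^2T)^{1/4}\ge p^2(\frac12+\frac{2\Delta}{\rho G^2})$. By the first condition, the $s^2$ terms of \eqref{eq:main} sum to at most the last term of $B$. By the second, the other terms sum to at most the second term of $B$. The misprints affect neither of these two terms.

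\section{Counterexamples}\label{sec:ex}
The following examples justify the changes to the original statement and play no part in the proofs. All have $d=1$, exact gradients, no delays, $L$-smooth local losses, and $W^{(t)}=\mathbf{1}\mathbf{1}^{\top}/m$. Thus $\sigma=0$ and $p=1$, and Assumption~\ref{ass:stale} holds with $\gamma=0$ by Jensen's inequality.

\emph{The initial gap is needed.} Take $m=L=G=\rho=1$ and $s=0$. Let $f(x)=H(x-\eta T-1)$, where $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise. Then $\theta^{(t)}=\eta t$ for $t\le T$, so $S_T=1$ and $f(\theta^{(T)})-f^*=1/2$. The printed bound equals $4T^{-1/2}+3T^{-1/4}$, which tends to zero.

\emph{The factor $\gamma$ must be removed.} Take $f_i=\sin$, $L=G=\rho=1$, and i.i.d.\ Gaussian noise of variance $s^2=\sqrt m$. Fix $T$ and let $m\to\infty$. For $t\ge1$, given the history at the start of round $t-1$, the $\theta_i^{(t)}$ are independent Gaussians of variance $\zeta^2s^2$. Hence $v_t=\frac1m\sum_i\cos\theta_i^{(t)}$ has $\E v_t^2\le e^{-\zeta^2s^2}+1/m\to0$. The averaged noise has variance $s^2/m\to0$, and $v_0=1$. Therefore $\bar\theta^{(t)}\to-\eta$ in mean square for $1\le t\le T$, and $S_T\to\cos^2\eta\ge3/4$. With the factor $\gamma=0$ in its fourth term, $B$ is at most $16T^{-1/2}+3T^{-1/4}+o(1)$, whichever iterate is used in its first term. This is below $3/4$ for large $T$.

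\emph{The straggler term is needed.} Take $m=2$, $s=0$, $16/T\le L\le1/4$, and independent stragglers with $\rho_1=\rho_2=1/2$. With $e_1=1$ and $e_2=-1$, let $f_i(x)=\frac L2(x-e_i)^2$ on $[-1,1]$, continued by its tangent lines. Then $G=2L$, $\Delta=0$, and $f'(x)=Lx$ on $[-1,1]$. Put $k=L\eta=\frac14\sqrt{L/T}$, so that $kT\ge1$.

An active device moves a fraction $2k$ of the way to $e_i$. The iterates thus stay in $[-1,1]$, and each local step has length at most $4k$. Mixing multiplies $\theta_1-\theta_2$ by $1-\zeta$, so $|\theta_1^{(t)}-\theta_2^{(t)}|\le8k/\zeta\le1$ by induction. Given the history, $\bar\theta^{(t+1)}$ therefore has mean $(1-k)\bar\theta^{(t)}$ and variance
\[
\frac{k^2}{4}\sum_{i=1}^2(\theta_i^{(t)}-e_i)^2\ge\frac{k^2}{8}\big(\theta_1^{(t)}-\theta_2^{(t)}-2\big)^2\ge\frac{k^2}{8}.
\]
So $y_t=\E(\bar\theta^{(t)})^2$ obeys $y_{t+1}\ge(1-2k)y_t+k^2/8$. This gives $y_t\ge\frac k{16}(1-(1-2k)^t)$ and
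\[
S_T\ge\frac{L^2k}{16}\Big(1-\frac1{2kT}\Big)\ge\frac{G^2}{512}\sqrt{\frac LT}.
\]
The right side exceeds $B=3LG^2T^{-1/4}$ when $L^2T<1536^{-4}$, for instance when $L=T^{-3/4}$ and $T$ is large. On this family, the threshold in Theorem~\ref{thm:main} and the added term in Proposition~\ref{prop:small} are thus sharp up to absolute constants. Finally, replacing $f_i(x)$ by $\lambda^2f_i(x/\lambda)$ multiplies $S_T$ by $\lambda^2$ and the gradients by $\lambda$. Letting $\lambda\to\infty$ shows that the square in Assumption~\ref{ass:grad} is needed too.

\section{Conclusion}
The convergence guarantee for asynchronous DSGD follows from the two moments in \eqref{eq:moments}, a bound on the largest disagreement, and one telescoping sum. A variance bound and independence of the devices' updates are needed only when $16L^2T<p^8$, and in that range the randomness of straggling has to be counted as well.

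\appendix

\subsection{Proof of Lemma~\ref{lem:cons}}\label{app:cons}
Put $a=p\zeta/2$ and $c=\max_{0\le t\le T}c_t$. The matrices $P$ and $A^{(t)}$ commute and have operator norm at most one, because $A^{(t)}$ is doubly stochastic. By \eqref{eq:alg},
\[
PX^{(t+1)}=A^{(t)}PX^{(t)}-A^{(t)}PU^{(t)}+\zeta PN^{(t)}.
\]
In the norm $\rms{\cdot}$, the first term is at most $(1-\zeta+\zeta\sqrt{1-p})\,c\le(1-a)c$ by Definition~\ref{def:rate}. The second is at most $b$ by \eqref{eq:moments}. The third is at most $\zeta s$ and, being conditionally centered, is orthogonal to the other two. By convexity of the square,
\begin{align*}
c_{t+1}^2&\le\Big((1-a)c+a\cdot\frac ba\Big)^2+\zeta^2s^2\\
&\le(1-a)c^2+\frac{b^2}{a}+\zeta^2s^2 .
\end{align*}
Since $c_0=0$, we may choose $t$ with $c_{t+1}=c$. This gives $c^2\le b^2/a^2+\zeta^2s^2/a$, as claimed.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
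Averaging \eqref{eq:alg} gives $\bar\theta^{(t+1)}=\bar\theta^{(t)}-\bar u^{(t)}+\zeta\bar n^{(t)}$, where $\bar n^{(t)}$ is conditionally centered and $\E\norm{\bar n^{(t)}}^2\le s^2/m$. Let $F_t=\E f(\bar\theta^{(t)})-f^*\ge0$. By smoothness and \eqref{eq:moments},
\[
F_{t+1}\le F_t-\eta\,\E\langle\nabla_t,v_t\rangle+\frac L2\Big(\E\norm{\bar u^{(t)}}^2+\frac{\zeta^2s^2}{m}\Big).
\]
Expanding the square in Assumption~\ref{ass:stale} and inserting this bound on $\E\langle\nabla_t,v_t\rangle$, we get
\begin{align}
\gamma'\E\norm{\nabla_t}^2+\E\norm{v_t}^2\le{}&\frac2\eta(F_t-F_{t+1})+L^2c_t^2\nonumber\\
&+\frac L\eta\Big(\E\norm{\bar u^{(t)}}^2+\frac{\zeta^2s^2}{m}\Big).\label{eq:step}
\end{align}
Discard $\E\norm{v_t}^2$, use $\E\norm{\bar u^{(t)}}^2\le b^2$, and sum over $t=0,\dots,T$. Since $c_0=0$, Lemma~\ref{lem:cons} yields
\begin{align*}
\gamma'S_T\le{}&\frac{2\Delta}{\eta T}+\frac{4L^2b^2}{p^2\zeta^2}+\frac{2L^2\zeta s^2}{p}\\
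&+\Big(1+\frac1T\Big)\Big(\frac{Lb^2}{\eta}+\frac{L\zeta^2s^2}{\eta m}\Big).
\end{align*}
With the values of $\eta$, $\zeta$, and $b$, this is \eqref{eq:main} term by term. For the last assertion, use $\rho\le1$ and $1+1/T\le2$, and note that $16L^2T\ge p^8$ is equivalent to $\sqrt{L/T}\le2L/(p^2T^{1/4})$.

\subsection{Proof of Proposition~\ref{prop:small}}\label{app:small}
By Theorem~\ref{thm:main} we may assume $16L^2T<p^8$, so that $L\eta\le1$. With gradients evaluated at $\tilde\theta_i^{(t)}$, the conditional variance of $u_i^{(t)}/\eta$ is
\[
\frac{\E_t\norm{g_i}^2}{1-\rho_i}-\norm{\nabla f_i}^2\le V:=\sigma^2+\frac{1-\rho}{\rho}G^2 .
\]
Independence and $L\eta\le1$ then give
\[
\frac L\eta\E\norm{\bar u^{(t)}}^2\le\E\norm{v_t}^2+\frac{L\eta V}{m}.
\]
Insert this in \eqref{eq:step} and sum over $t=0,\dots,T-1$. Then add $\gamma'\E\norm{\nabla_T}^2\le2LF_T\le2F_T/\eta$, which follows from $f^*\le f(x-\nabla f(x)/L)\le f(x)-\norm{\nabla f(x)}^2/(2L)$. By Lemma~\ref{lem:cons}, the result is \eqref{eq:main} with its second line replaced by
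\[
\sqrt{\frac{L}{4T}}\,\frac{\rho\sigma^2+(1-\rho)G^2}{m}+\frac{2L^{3/2}s^2}{m\rho T^{1/4}}.
\]
Comparing term by term with \eqref{eq:B} proves the claim.

\end{document}
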